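\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\def\Expect{\mathop{\mathbf E}\nolimits}
\def\Prob{\mathop{\mathrm{Prob}}\nolimits}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Scal}{\mathscr S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newenvironment{proofof}[1]
 {\par\medskip\noindent{\sc Proof of #1.}\enskip}
 {\hfill$\Box$\par\medskip}

\begin{document}

\title{Universality in Smoothed Analysis: Algebraic Costs under
Noise of Bounded Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that smoothed bounds for algebraic quantities can be moved
between perturbation models without reopening their proofs. Let $f$ be
a nonnegative, piecewise algebraic function of degree $d$ on $\R^n$.
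Suppose that for each small $\sigma$ some random perturbation of norm
at most $\sigma$, the same for all centers, brings the expectation of
$f$ below $L\sigma^{-\gamma}$. We prove that
$\Expect f(X)\leq CL\,((2nd)^{c}\phi)^{\gamma}$ for every $X$ with
independent coordinates of density at most $\phi$, where $C$ and $c$
depend only on $\gamma$. Some dependence between the coordinates is
also allowed. For costs of polynomial degree, therefore, polynomial
expectations and exact tail exponents pass from Gaussian noise to all
such noise. For example, a real $N\times N$ matrix with independent
entries of density at most $\phi$ has two eigenvalues within distance
$\eps$ with probability at most $N^{O(1)}(\phi\eps)^2$, and this power
of $\eps$ is optimal. The exponent $c$ is large, and a dependence on
$d$ is unavoidable.
\end{abstract}

\begin{AMS}
Primary 65Y20; secondary 14P10, 60B20, 68Q87.
\end{AMS}
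\begin{keywords}
Smoothed analysis, adversarial distributions, condition numbers,
semialgebraic sets, random matrices.
\end{keywords}

\section{Introduction}\label{se:intro}

The accuracy and the running time of a numerical algorithm are governed
by quantities, condition numbers above all, that are unbounded on the
space of data. Since their worst case says nothing,
Smale~\cite{Smale} advocated treating them as random variables.
Demmel~\cite{Demmel} did this at once for all {\em conic} condition
numbers, those given by a relative inverse distance to an algebraic
cone of ill-posed data.

Spielman and Teng~\cite{ST} weakened the assumption of random data to
that of slightly noisy data. The {\em smoothed analysis} of a cost
$f\colon\R^n\to[0,\infty]$ asks for a bound, polynomial in $n$ and
$1/\sigma$, on
\begin{equation}\label{eq:smoothed}
  \sup_{a\in\R^n}\Expect f(a+\sigma G),
\end{equation}
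where $G$ is a standard Gaussian vector. Tail estimates correspond to
indicator functions $f$. B\"urgisser, Cucker and Lotz~\cite{BCL}
obtained the smoothed counterpart of Demmel's theorem, with uniform
noise in place of $G$.

The law of the noise is a modelling choice, and a bound on
\eqref{eq:smoothed} explains little if it hinges on that choice.
Cucker, Hauser and Lotz~\cite{CHL} tested the belief that it does not.
Using a boosting method of Hauser and M\"uller~\cite{HM}, they extended
the bound of~\cite{BCL} on the expected logarithm of a conic condition
number to {\em adversarial} distributions, which are radially symmetric
with a pole at the center. Other evidence has been collected one
problem at a time: for linear programming~\cite{AB,DH}, for
matrices~\cite{TV,BGKS,JSS} and for polynomial systems~\cite{EPR}. A
particularly demanding model is that of Beier and V\"ocking~\cite{BV},
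in which an adversary chooses the density of each coordinate, subject
only to an upper bound $\phi$. Does a Gaussian bound, by itself, imply
a bound in this model?

Two general arguments suggest themselves, and both fall short. The
first is boosting, which gives $\mu(B)\leq\nu(B)^{\alpha-\eps}$ for all
Borel sets with $\nu(B)\leq\delta_\eps$, where $\alpha$ is the
smoothness parameter of $\mu$ with respect to $\nu$. If $\nu$ is
uniform on the unit cube and $\mu$ is a product of densities bounded by
$2$ on $[0,1]$, then $\alpha=1$, but $\delta_\eps$ can be as small as
$2^{-n/\eps}$. The second argument shows that random data are unlikely
to lie near the places where $f$ changes quickly, and discards those
that do (compare~\cite{EHM}). This leaves an additive error in every
probability, which degrades tail exponents and gives no control of
expectations. Comparisons without an additive error are known for
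special events, such as symmetric convex sets~\cite{PP} and small balls
for linear images~\cite{RV}.

We answer the question affirmatively for all piecewise algebraic costs
of polynomial degree. Theorem~\ref{thm:main} compares the {\em worst}
noise of bounded density with the {\em best} noise of any kind. The
expected cost under the former is at most three times an average, over
polynomially smaller magnitudes, of the smoothed cost under the latter.
There is no additive error. It follows that for such costs polynomial
smoothed complexity is the same property in the Gaussian model and in
the model of Beier and V\"ocking. It also follows that the
distributions of~\cite{CHL}, in their Euclidean form, are universal: a
bound for one of them, uniform in its center, yields a bound for all
independent noise of bounded density. As applications we obtain the
optimal order of eigenvalue repulsion for non-Hermitian matrices with
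such entries, and a second moment bound for the eigenpair condition
number. The polynomial losses in our bounds have very large exponents.
Discrete noise is not covered, nor are costs of exponential degree,
such as the number of simplex pivots.

The proof shows that, outside a set of high codimension, a small
translation of the data can be compensated by moving a bounded number
of coordinates, with little change in either cost or volume. It borrows
from several sources. The elimination scheme is that of cylindrical
decomposition~\cite{Collins}. The use of holomorphic continuation to
control real cells is in the spirit of Binyamini and
Novikov~\cite{BN}. Approximate translation invariance along strata has
a non-archimedean precedent in the work of Halupczok~\cite{Hal}, and
ratios of consecutive derivative norms are used as in Kane's work on
anticoncentration~\cite{Kane}.

\section{Preliminaries}\label{se:prelim}

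We write $|\cdot|$ for the Euclidean norm on $\R^n$ and $\C^n$. For
$J\subseteq[n]=\{1,\dots,n\}$, the vector of the coordinates of $x$
indexed by $J$ is $x_J$. For a real polynomial $q$, the set $Z(q)$
consists of its complex zeros.

A Borel function $f\colon\R^n\to[0,\infty]$ is a {\em cost of degree at
most $d$}, where $d\geq1$, if there are nonzero real polynomials $q(x)$
and $P(x,y)$ of degree at most $d$ such that
\begin{equation}\label{eq:cost}
  f(x)=c(x)\,h(x)^s\quad\text{and}\quad P(x,h(x))=0
  \qquad\text{for }x\in\R^n\setminus Z(q).
\end{equation}
Here $c\geq0$ is locally constant, $h>0$ is continuous, both are
finite, and $s\in[0,d]$ is a constant. No bound is imposed on the
coefficients of $q$ and $P$, or on the values of $c$. There are three
basic examples.
\begin{enumerate}
\item Algebraic condition numbers and their powers. For instance,
$\|A\|\|A^{-1}\|$ has degree polynomial in the size of $A$, since its
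square is a quotient of eigenvalues of $A^TA$.
\item The indicator of a set whose boundary lies in a hypersurface of
degree $d$. In particular, if $h$ is as in \eqref{eq:cost}, then
$\one\{h>t\}$ has degree at most $2d$. Indeed, after removing all
factors $y-t$ from $P$, the boundary lies in $Z(q\,P(\cdot,t))$.
\item Any nonnegative function of the signs of polynomials whose
degrees add up to at most $d$. An example is the largest number of
steps that the 2-opt heuristic can take on $N$ cities. It may be
exponential in $N$, but it is determined by the signs of $O(N^4)$
linear forms in the edge weights.
\end{enumerate}

\subsection{The most favorable perturbation}

For $\sigma>0$ define
\begin{equation*}
  \Scal_f(\sigma):=\inf_{\lambda}\ \sup_{a\in\R^n}\int f(a+v)\,\lambda(dv),
\end{equation*}
where $\lambda$ ranges over all probability measures on the ball
$|v|\leq\sigma$. The measure $\lambda$ may be tailored to $f$, but not
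to $a$. The function $\Scal_f$ is nonincreasing.

A smoothed analysis in any of the usual models bounds $\Scal_f$. For
example, since $|G|^2\leq2n$ with probability at least $1/2$,
\begin{equation}\label{eq:gauss}
  \Scal_f(\sigma)\leq2\sup_a\Expect f\bigl(a+\sigma G/\sqrt{2n}\bigr).
\end{equation}
For $\gamma>0$, let $\mu^\gamma_{a,\sigma}$ be the probability measure
on the ball $|x-a|\leq\sigma$ with density proportional to
$|x-a|^{\gamma-n}$. For $\gamma<n$ this is the Euclidean form of the
adversarial distribution of~\cite{CHL} with a pole of order
$\beta=n-\gamma$. Its restriction to $|x-a|\leq t\sigma$ is
$t^\gamma\mu^\gamma_{a,t\sigma}$, and so
\begin{equation}\label{eq:pole}
  \Scal_f(t\sigma)\leq t^{-\gamma}\sup_a\int f\,d\mu^\gamma_{a,\sigma},
  \qquad 0<t\leq1.
\end{equation}
If bounds are available only for bounded centers, one can replace $f$
by $f\,\one\{|x|\leq R\}$. This is a cost of degree at most $d+2$, and
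only centers with $|a|\leq R+\sigma$ then matter in $\Scal_f(\sigma)$.

\subsection{Diffuse distributions}

Let $K\geq1$ be an integer and $\phi>0$. A random vector $X\in\R^n$
with density $g$ is {\em $\phi$-diffuse of order $K$} if for every
$J\subseteq[n]$ with $|J|\leq K$ there is a probability density $g_J$
on $\R^{J^c}$ such that
\begin{equation}\label{eq:diffuse}
  g(x)\leq\phi^{|J|}\,g_J(x_{J^c})\qquad\text{almost everywhere.}
\end{equation}
We take $g_\emptyset=g$ and $g_{[n]}=1$. This property is preserved by
translations and mixtures, so $X$ stands for the perturbed data, center
included. It involves no moment or smoothness condition.

\begin{proposition}\label{pr:examples}
In each of the following cases $X$ is $\phi$-diffuse of every order.
\begin{enumerate}
\item[(i)] Each coordinate has conditional density at most $\phi$ given
all the others. This includes independent coordinates of density at
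most $\phi$.
\item[(ii)] $X$ is a list of independent points of $[0,1]^b$, each of
density at most $\phi$.
\item[(iii)] $X$ is log-concave with identity covariance, and
$\phi=126\,n^{3/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g^J=\int g\,dx_J$. In case (i) we have $g\leq\phi g^{\{i\}}$.
Integrating gives $g^J\leq\phi g^{J\cup\{i\}}$ for $i\notin J$, and we
iterate. In case (ii), bound the density of each point having a
coordinate in $J$ by $\phi$ times the uniform density.

In case (iii) we may assume $\Expect X=0$. Then
$g(w)\geq2^{-7n}\sup g$ for $|w|\leq1/9$, by~\cite[Theorem~5.14]{LV}.
With $t=1/(7n)$, log-concavity gives $g((1-t)x+tw)\geq g(x)/2$ for such
$w$. Integrating over the centered cube of side $2/(9\sqrt n)$ in
$\R^J$, we get
$g(x)\leq2\,(63n^{3/2}/2)^{|J|}\,g^J((1-t)x_{J^c})$. The last factor
has integral at most $(1-t)^{-n}\leq2$.
\end{proof}

\section{Smoothed analysis for diffuse distributions}\label{se:main}

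Our principal result is the following inequality.

\begin{theorem}\label{thm:main}
For every integer $K\geq1$ there is a constant $c_K$ with the following
property. Let $f$ be a cost of degree at most $d$ on $\R^n$, let $X$ be
$\phi$-diffuse of order $K$, and put $\sigma_0=(2nd)^{-c_K}/\phi$. Then
\begin{equation*}
  \Expect f(X)\leq3\int_0^1\Scal_f(t\sigma_0)\,Kt^{K-1}\,dt.
\end{equation*}
\end{theorem}

The proof gives $c_K=360K^28^K$, which we have not tried to optimize.
Evaluating the integral, with the help of \eqref{eq:pole} for part (b),
gives a first corollary.

\begin{corollary}\label{co:boost}
Let $f,X,K,\sigma_0$ be as in Theorem~\ref{thm:main}, and let
$0<\gamma<K$.
\begin{enumerate}
\item[(a)] If $\Scal_f(\sigma)\leq L\sigma^{-\gamma}$ for all
$\sigma\leq\sigma_0$, then
\begin{equation*}
 \Expect f(X)\leq\frac{3K}{K-\gamma}\,L\,\bigl((2nd)^{c_K}\phi\bigr)^\gamma.
\end{equation*}
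\item[(b)] The adversarial distributions dominate $X$:
\begin{equation*}
 \Expect f(X)\leq\frac{3K}{K-\gamma}\,\sup_a\int f\,d\mu^\gamma_{a,\sigma_0}.
\end{equation*}
\end{enumerate}
\end{corollary}

The bound in (a) is linear in $L$. For $f=\one\{h>t\}$ it therefore
preserves the dependence of a tail bound on $t$, over the whole range
of $t$. The power of the noise parameter is preserved as well.

\begin{corollary}\label{co:equiv}
Let $f_n$ be costs on $\R^n$ whose degrees are bounded by a polynomial
in $n$. The following statements are equivalent, each being required to
hold for all $n$ with some constant $C>0$.
\begin{enumerate}
\item[(i)] $\Scal_{f_n}(\sigma)\leq(2n/\sigma)^C$ for all $\sigma\leq1$.
\item[(ii)] $\sup_a\Expect f_n(a+\sigma G)\leq(2n/\sigma)^C$ for all
$\sigma\leq1$.
\item[(iii)] $\sup_a\int f_n\,d\mu^\gamma_{a,1}\leq(2n)^C$, for some
$\gamma>0$ independent of $n$.
\item[(iv)] $\Expect f_n(X)\leq(2n\phi)^C$ for all $\phi\geq1$ and all
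$X$ with independent coordinates of density at most $\phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{co:boost} shows that (i) implies (iv), of which (ii) is
a special case. By \eqref{eq:gauss} and \eqref{eq:pole}, each of (ii)
and (iii) implies (i). Finally, assume (i), and let $\nu_{a,\tau}$ be
the uniform measure on $|x-a|\leq\tau$. If $\lambda$ is supported in
$|v|\leq\tau/n$, a comparison of densities gives
\begin{equation*}
 \nu_{a,\tau}\leq3\,\nu_{a,\tau+\tau/n}*\lambda,\qquad
 \mu^\gamma_{a,1}\leq2\gamma\int_0^2\tau^{\gamma-1}\nu_{a,\tau}\,d\tau.
\end{equation*}
The first inequality yields
$\int f_n\,d\nu_{a,\tau}\leq3\Scal_{f_n}(\tau/n)$, and the second then
yields (iii) with $\gamma=C+1$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses two operations on nonzero real
polynomials. A polynomial that does not involve $x_J$ is regarded as a
function on either $\C^n$ or $\C^{J^c}$.

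{\em Elimination.} If $Q$ involves $x_i$, let $\tilde Q$ be its
squarefree part and put
$\Delta_iQ:=\Res_{x_i}(\tilde Q,\partial_i\tilde Q)$. Wherever this
resultant is nonzero, $\tilde Q$ has full degree and simple roots as a
polynomial in $x_i$. If $Q$ does not involve $x_i$, put
$\Delta_iQ:=Q$. In both cases $\Delta_iQ$ is a nonzero polynomial of
degree at most $(\deg Q)^2$ in the remaining variables of $Q$.

{\em Local scale.} Let $q$ be nonconstant, and let $F_\ell$ be the
vector of all its $n^\ell$ partial derivatives of order $\ell$. Let
$q^\sharp$ be the product of those among the polynomials
\begin{equation*}
 |F_\ell|^2,\quad|\partial_iF_\ell|^2\qquad(0\leq\ell<\deg q,\ i\in[n])
\end{equation*}
that are not identically zero. It is a multiple of $q$ in the same
variables, of degree at most $4n(\deg q)^2$. For real
$x\notin Z(q^\sharp)$ define $\rho_q(x)\in(0,\infty)$ by
\begin{equation}\label{eq:rho}
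 \frac1{2\sqrt n\,\rho_q(x)}
 =\max_{\ell<\deg q,\ i\in[n]}\frac{|\partial_iF_\ell(x)|}{|F_\ell(x)|},
\end{equation}
and let $i_q(x)$ be the least $i$ for which the maximum is attained.
Note that $q$ involves the variable with this index. For constant $q$
put $q^\sharp=q$ and $\rho_q=\infty$. Since
$|F_{\ell+1}(x)|\leq|F_\ell(x)|/(2\rho_q(x))$, Taylor's formula gives
$|q(x+w)-q(x)|\leq(\exp(1/2)-1)|q(x)|$ for complex $w$ with
$|w|\leq\rho_q(x)$. Hence
\begin{equation}\label{eq:zerofree}
 q\text{ has no complex zero within distance }\rho_q(x)\text{ of }x.
\end{equation}

Now fix $f$ as in \eqref{eq:cost}. We may assume that $P$ is squarefree
and, since $h>0$, not divisible by $y$. It necessarily involves $y$.
Put
\begin{equation*}
 q_0:=q\cdot P(\cdot,0)\cdot\Delta_yP.
\end{equation*}
A {\em chain} is a sequence $\iota=(i_1,\dots,i_m)$ of distinct
indices, with $0\leq m\leq K$. Given a chain, write
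$J_j=\{i_1,\dots,i_j\}$ and $J=J_m$, and define
\begin{equation*}
 q_j:=\Delta_{i_j}(q_{j-1}^\sharp),\qquad1\leq j\leq m.
\end{equation*}
Thus $q_j$ is determined by $i_1,\dots,i_j$ and does not involve
$x_{J_j}$. For $l\in J$, let $p_l(x_l,x_{J^c})$ be obtained from
$q_0^\sharp\cdots q_{m-1}^\sharp$ by applying $\Delta_i$ for all
$i\in J\setminus\{l\}$, in increasing order.

Consider the polynomials $q_j$, $q_j^\sharp$ and $p_l$, together with
those met on the way to $p_l$, for all chains. A point of $\R^n$ is
{\em generic} if none of them vanishes at it. Almost every point is
generic. The numbers $\delta_j=4n\max\{1,\deg q_j\}$ satisfy
$\delta_0\leq(2nd)^3$, $\delta_{j+1}\leq\delta_j^4$ and
$\deg q_j^\sharp\leq\delta_j^2$. It follows that all these polynomials
have degree at most $D$, where we set
\begin{equation}\label{eq:constants}
 D:=(2nd)^{6\cdot8^K},\qquad M_0:=D^{8K+5},\qquad M:=(3M_0)^{K+1}.
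\end{equation}

For $\sigma>0$ and $0\leq k\leq m$ define the Borel sets
\begin{align*}
 U(\iota,\sigma)&:=\{x\text{ generic}:\ \rho_{q_j}(x)\leq\sigma
   \text{ and }i_{q_j}(x)=i_{j+1}\text{ for }0\leq j<m\},\\
 U_k(\iota,\sigma)&:=\{x\in U(\iota,\sigma):\ \rho_{q_k}(x)>\sigma/2\}.
\end{align*}
Finally, let $W(\iota,\tau)$ be the set of $x\in\R^n$ such that, for
each $l\in J$, the univariate polynomial $p_l(\cdot,x_{J^c})$ is
nonzero and has a complex root within distance $\tau$ of $x_l$. For the
empty chain this is all of $\R^n$. The set is semialgebraic, and for
every $x_{J^c}$,
\begin{equation}\label{eq:volW}
 \int\one_{W(\iota,\tau)}(x)\,dx_J\leq(2D\tau)^m.
\end{equation}

The theorem rests on two lemmas, whose proofs we postpone. The first
says that points with a chain of length $m$ are confined in $m$
directions.

\begin{lemma}\label{le:cover}
For every chain $\iota$ and every $\sigma>0$ we have
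$U(\iota,\sigma)\subseteq W(\iota,M\sigma)$.
\end{lemma}

The second says that, once $k$ coordinates are integrated out, the cost
carried by $U_k(\iota,\sigma)$ survives every small translation. It is
essential that the set on the right-hand side does not depend on $v$.

\begin{lemma}\label{le:transport}
Let $0\leq k\leq m$ and $\sigma>0$, and let $v\in\R^n$ satisfy
$|v|\leq\sigma/M$. For all values of the coordinates outside $J_k$,
\begin{equation*}
 \int f(x)\,\one_{U_k(\iota,\sigma)}(x)\,dx_{J_k}
 \leq2D^k\int f(x+v)\,\one_{W(\iota,2M\sigma)}(x)\,dx_{J_k}.
\end{equation*}
For $k=0$ this is to be read as a pointwise inequality.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:main}}
Multiply the inequality of Lemma~\ref{le:transport} by
$\phi^mg_J(x_{J^c})$, which does not depend on $x_{J_k}$, and integrate
over the remaining coordinates. By \eqref{eq:diffuse},
\begin{equation*}
 \Expect\bigl[(f\one_{U_k(\iota,\sigma)})(X)\bigr]
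 \leq2D^k\phi^m\int_{W(\iota,2M\sigma)}f(x+v)\,g_J(x_{J^c})\,dx.
\end{equation*}
Average over $v$ with respect to a probability measure $\lambda$ on
$|v|\leq\sigma/M$, use \eqref{eq:volW}, and take the infimum over
$\lambda$. As $k\leq m$, we obtain
\begin{equation}\label{eq:piece}
 \Expect\bigl[(f\one_{U_k(\iota,\sigma)})(X)\bigr]
 \leq2\,(4D^2M\phi\sigma)^m\,\Scal_f(\sigma/M).
\end{equation}

Put $r=1/(32nD^2M\phi)$. To a generic $x$ we attach a chain $\iota$ as
follows. Starting from $j=0$, and for as long as $j<K$ and
$\rho_{q_j}(x)\leq r$, set $i_{j+1}=i_{q_j}(x)$. These indices are
distinct, because $q_j$ does not involve $x_{J_j}$. If the process
stops at length $m<K$, then $x\in U_m(\iota,r)$. Otherwise choose $k<K$
maximizing $\rho_{q_k}(x)$, and the integer $\ell\geq0$ with
$2^{-\ell-1}r<\rho_{q_k}(x)\leq2^{-\ell}r$. Then
$x\in U_k(\iota,2^{-\ell}r)$.

There are at most $n^m$ chains of length $m$. Moreover
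$32nD^2M^2\leq D^{60K^2}$, so $r/M\geq\sigma_0$ when $c_K=360K^28^K$.
Summing \eqref{eq:piece} over the sets just described gives
\begin{equation*}
 \Expect f(X)\leq2\sum_{m=0}^{K-1}8^{-m}\,\Scal_f(\sigma_0)
 +2K8^{-K}\sum_{\ell\geq0}2^{-\ell K}\Scal_f(2^{-\ell}\sigma_0).
\end{equation*}
Let $I$ be the integral in the theorem. Since $\Scal_f$ is
nonincreasing, $\Scal_f(\sigma_0)\leq I$. Splitting $(0,1]$ into dyadic
intervals shows in the same way that the sum over $\ell$ is at most
$2I$. Hence $\Expect f(X)\leq(16/7+1/2)\,I\leq3I$.
\end{proofof}

\subsection{Algebraic discs}

Both lemmas are proved by moving points along algebraic curves. Let
$\DD$ be the open unit disc of $\C$. A {\em disc of degree $e$} is a
holomorphic map $\psi\colon\DD\to\C^N$ such that the Zariski closure of
its graph is a curve of degree $e$. This curve is irreducible. The disc
is {\em real} if it maps $(-1,1)$ into $\R^N$, and it {\em avoids} a
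polynomial $Q$ if $Q\circ\psi$ has no zeros. B\'ezout's
inequality~\cite{Heintz} has the following consequences.
\begin{enumerate}
\item[(B1)] Composing $\psi$ with a polynomial map of degree at most
$\delta$, where $\delta\geq1$, gives a disc of degree at most
$e\delta$. Rescaling the variable does not change the degree.
\item[(B2)] A nonconstant disc in $\C$ of degree $e$ takes each value
at most $e$ times.
\item[(B3)] Let $Q(y,x')$ have degree at most $\delta$, and let $\psi$
avoid its leading coefficient in $y$. If $z_1,\dots,z_j$ are
holomorphic solutions of $Q(z,\psi)=0$, then $(z_1,\dots,z_j,\psi)$ is
a disc of degree at most $e\delta^j$.
\end{enumerate}
For (B3), intersect the cylinder over the curve of $\psi$ with the $j$
hypersurfaces $Q(z_i,x')=0$. The intersection has finite fibers where
the leading coefficient is nonzero, so the closure of the new graph is
one of its components.

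We need two estimates in one variable. The first is a weak form of a
classical distortion theorem for multivalent functions~\cite{Hayman}.

\begin{lemma}\label{le:onevar}
Let $u$ be holomorphic on $|\zeta|<r$, and let $e\geq1$ be an integer.
\begin{enumerate}
\item[(a)] If $u$ has no zeros, and is constant or takes each value at
most $e$ times, then $|\log(u(\zeta)/u(0))|\leq20e|\zeta|/r$ for
$|\zeta|\leq r/2$.
\item[(b)] If the graph of $u$ lies on an irreducible curve of degree
at most $e$, and $|u|\leq B$ on $(-r,r)$, then $|u(\zeta)|\leq8B$ for
$|\zeta|\leq r/(40e^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|\zeta|\leq r/2$. Bloch's constant is at least
$\sqrt3/4>1/3$~\cite{Ahlfors}, so the image of $\log u$ contains an
open disc of diameter $r|(\log u)'(\zeta)|/3$. If this exceeded
$2\pi e$, the image would contain $e+1$ points differing by multiples
of $2\pi\sqrt{-1}$, and $u$ would take some value $e+1$ times. Thus
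$|(\log u)'(\zeta)|\leq6\pi e/r$, and we integrate.

(b) We may assume $u\not\equiv0$. Let $H(\zeta,y)$ be the irreducible
equation of the curve. Then $H(\zeta,0)$ is a nonzero polynomial, and
it is a holomorphic multiple of $u$. Hence $u=b\,u_1$, with $b$ a
polynomial of degree at most $e$ and $u_1$ free of zeros. For
$w\in\C$, the polynomial $H(\zeta,wb(\zeta))$ has degree at most $e^2$
and vanishes wherever $u_1=w$. If it vanishes identically, then $H$ is
proportional to $y-wb(\zeta)$, and $u_1$ is constant. So (a) applies to
$u_1$ with $e^2$ in place of $e$, and gives
$|\log(u_1(\zeta)/u_1(0))|\leq1/2$ for $|\zeta|\leq r_1:=r/(40e^2)$.
Therefore $|u_1(0)b|\leq\exp(1/2)B$ on $[-r_1,r_1]$. Bernstein's
inequality for the growth of a polynomial off an interval gives
$|b(\zeta)|\leq\exp(e|\zeta|/r_1)\max_{[-r_1,r_1]}|b|$. For
$|\zeta|\leq r_1/e$ we conclude that $|u(\zeta)|\leq\exp(2)B\leq8B$.
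\end{proof}

In the next three lemmas the constants are those of
\eqref{eq:constants}, and $t$ is real. First, the cost changes little
along a disc that avoids $q_0$.

\begin{lemma}\label{le:stable}
If $\Psi$ is a real disc in $\C^n$ of degree $e\leq D^{2K}$ that avoids
$q_0$, then $f(\Psi(0))\leq2f(\Psi(t))$ for $|t|\leq1/M_0$.
\end{lemma}

\begin{proof}
The factor $c$ in \eqref{eq:cost} is constant on $\Psi((-1,1))$. The
roots of $P(\Psi(\zeta),\cdot)$ are simple, nonzero and constant in
number, so they form holomorphic functions on $\DD$. By continuity,
$h\circ\Psi$ agrees on $(-1,1)$ with one of them, which has degree at
most $ed$ by (B3) and (B1). By (B2) and Lemma~\ref{le:onevar}(a),
$\log h^s$ changes by at most $20ed^2/M_0\leq1/2$ between $\Psi(0)$ and
$\Psi(t)$.
\end{proof}

Next, a disc can be lifted to one more coordinate by a few
translations. The use of translations is what will control volumes.

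\begin{lemma}\label{le:lift}
Let $Q(y,x')$ be a nonzero real polynomial of degree at most $D$, where
$y$ is a single variable. Let $\psi$ be a real disc of degree
$e\leq D^{2K}$ that avoids $\Delta_yQ$. Then there are at most $D$
holomorphic functions $u_j$ on $\DD$, real on $(-1,1)$ and vanishing at
$0$, with the following property. For every $y\in\R$ with
$Q(y,\psi(0))\neq0$, hence for all but finitely many $y$, one of the
maps
\begin{equation*}
 \zeta\mapsto\bigl(y+u_j(\zeta),\ \psi(\zeta/M_0)\bigr)
\end{equation*}
is a real disc of degree at most $eD^2$ that avoids $Q$.
\end{lemma}

\begin{proof}
If $Q$ does not involve $y$, take $u_1=0$. Otherwise we may assume that
$Q$ is squarefree. Then
$Q(y,\psi(\zeta))=a(\zeta)\prod_j(y-z_j(\zeta))$, where $a$ and the
$z_j$ are holomorphic on $\DD$, and neither $a$ nor any $z_j-z_l$ with
$j\neq l$ has a zero. Since $\psi$ is real, for each $j$ there is $j'$
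with $z_{j'}(\zeta)=\overline{z_j(\bar\zeta)}$. Put
\begin{equation*}
 u_j(\zeta)=\tfrac12(z_j+z_{j'})(\zeta/M_0)-\tfrac12(z_j+z_{j'})(0).
\end{equation*}
The resulting maps are real discs, of degree at most $eD^2$ by (B3) and
(B1). The differences $z_j-z_l$ obey the same degree bound. As
$M_0\geq100eD^2$, Lemma~\ref{le:onevar}(a) gives
\begin{equation}\label{eq:diff}
 |(z_j-z_l)(\zeta/M_0)-(z_j-z_l)(0)|\leq\tfrac14|z_j(0)-z_l(0)|,
 \qquad\zeta\in\DD.
\end{equation}
Given $y$, let $z_j(0)$ be a root nearest to it. Then $z_{j'}(0)$ is
equally near, so both lie within $2|y-z_l(0)|$ of $z_l(0)$, for every
$l$. Averaging \eqref{eq:diff} for $j$ and $j'$, we find
\begin{equation*}
 \bigl|\bigl(y+u_j(\zeta)-z_l(\zeta/M_0)\bigr)-\bigl(y-z_l(0)\bigr)\bigr|
 \leq\tfrac12|y-z_l(0)|.
\end{equation*}
Since $y\neq z_l(0)$, the lifted disc avoids $Q$.
\end{proof}

A lifted disc could in principle travel very far. The choice of the
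indices $i_q(x)$ prevents this.

\begin{lemma}\label{le:speed}
Let $0\leq k\leq m$, and let $\Psi$ be a real disc in $\C^n$ of degree
$e\leq D^{2K}$ with $\Psi(0)\in U(\iota,\sigma)$. Assume that $\Psi$
avoids $q_j^\sharp$ for all $j<k$, and that
$\sum_{l\notin J_k}|\Psi_l'|\leq M_0\sigma/2$ on $(-1,1)$. Then
\begin{equation*}
 \sum_{l=1}^n|\Psi_l'(t)|\leq3^KM_0\sigma\qquad\text{for }|t|\leq1/M_0.
\end{equation*}
\end{lemma}

\begin{proof}
Put $x=\Psi(0)$ and $L_j(t)=\sum_{l\notin J_j}|\Psi_l'(t)|$. Fix $j<k$
and write $i=i_{j+1}$. Let $F$ be a vector of derivatives of $q_j$
that, together with $i$, attains the maximum in \eqref{eq:rho} at $x$.
Thus
\begin{equation*}
 |\partial_lF(x)|\leq|\partial_iF(x)|\ \text{ for all }l,\qquad
 |F(x)|\leq2\sqrt n\,\sigma\,|\partial_iF(x)|.
\end{equation*}
Each of the polynomials $|F|^2$ and $|\partial_lF|^2$ has degree at
most $2D$, and is either zero or avoided by $\Psi$. By
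Lemma~\ref{le:onevar}(a), their values at $y=\Psi(t)$ and at $x$ agree
up to a factor $\exp(1/2)$ when $|t|\leq r:=1/(80eD)$. For such $t$,
\begin{equation}\label{eq:dominant}
 |F(y)|\leq2|F(x)|,\quad|\partial_iF(x)|\leq2|\partial_iF(y)|,\quad
 |\partial_lF(y)|\leq2|\partial_iF(y)|.
\end{equation}
For a real unit vector $\xi$, the function
$\langle\xi,F\circ\Psi\rangle$ has degree at most $eD$ and is bounded
by $2|F(x)|$ on $(-r,r)$. By Lemma~\ref{le:onevar}(b) it is bounded by
$16|F(x)|$ on $|\zeta|\leq r':=1/(3200(eD)^4)$. Cauchy's estimate then
gives $|(F\circ\Psi)'(t)|\leq32|F(x)|/r'$ for $|t|\leq r'/2$.

As $F$ does not involve $x_{J_j}$, the chain rule reads
\begin{equation*}
 \Psi_i'(t)\,\partial_iF(y)=(F\circ\Psi)'(t)
 -\sum_{l\notin J_{j+1}}\Psi_l'(t)\,\partial_lF(y).
\end{equation*}
Dividing by $|\partial_iF(y)|$ and using \eqref{eq:dominant}, we get
$|\Psi_i'(t)|\leq128\sqrt n\,\sigma/r'+2L_{j+1}(t)$. Now
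$128\sqrt n/r'\leq M_0$, so $L_j\leq3L_{j+1}+M_0\sigma$ for
$|t|\leq1/M_0$. Equivalently,
$L_j+M_0\sigma/2\leq3(L_{j+1}+M_0\sigma/2)$. Since
$L_k\leq M_0\sigma/2$, it follows that $L_0\leq3^kM_0\sigma$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{le:cover} and~\ref{le:transport}}
In both proofs we start from a disc of degree one and apply
Lemma~\ref{le:lift} at most $K$ times. All the discs that occur thus
have degree at most $D^{2K}$.

\begin{proofof}{Lemma~\ref{le:cover}}
Let $x\in U(\iota,\sigma)$ and $l\in J$. As $x$ is generic,
$p_l(\cdot,x_{J^c})$ is nonzero. Suppose that it has no root within
distance $R$ of $x_l$. Then $\zeta\mapsto(x_l+R\zeta,\,x_{J^c})$ is a
real disc that avoids $p_l$. We undo the $m-1$ eliminations that
produced $p_l$, each time applying Lemma~\ref{le:lift} with $y$ equal
to the corresponding coordinate of $x$. This is allowed because $x$ is
generic. The result is a real disc $\Psi$ in $\C^n$ that avoids
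$q_0^\sharp\cdots q_{m-1}^\sharp$ and satisfies
\begin{equation*}
 \Psi(0)=x,\qquad\Psi_{J^c}\equiv x_{J^c},\qquad\Psi_l'(0)=R/M_0^{m-1}.
\end{equation*}
Lemma~\ref{le:speed} with $k=m$ gives $R\leq(3M_0)^K\sigma<M\sigma$. So
there is a root within distance $M\sigma$ of $x_l$.
\end{proofof}

\begin{proofof}{Lemma~\ref{le:transport}}
Write $U_k=U_k(\iota,\sigma)$ and $W=W(\iota,2M\sigma)$. Let $b$ be the
given vector of coordinates outside $J_k$, and let $v'$ be the
corresponding part of $v$. We may assume that some point of $U_k$ lies
over $b$. By \eqref{eq:zerofree}, $q_k$ then has no complex zero within
distance $\sigma/2$ of $b$. Put $t_j=3^{-K}M_0^{-j-1}$ for
$0\leq j\leq k$. Since $|v'|/t_k\leq\sigma/2$, the real disc
\begin{equation*}
 \psi_*(\zeta)=b+\zeta\,v'/t_k
\end{equation*}
avoids $q_k$.

Call $\psi_*$ {\em admissible at level $k$}. For $j=k,\dots,1$, call a
disc {\em admissible at level $j-1$} if it avoids $q_{j-1}^\sharp$ and
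is one of the lifts of an admissible disc of level $j$ provided by
Lemma~\ref{le:lift}, for $Q=q_{j-1}^\sharp$ and the variable $x_{i_j}$.
The lemma applies because an admissible disc of level $j$ avoids
$q_j=\Delta_{i_j}(q_{j-1}^\sharp)$.

Define $\Phi_0(x)=f(x)\one_{U_k}(x)$ and $\Theta_0(x)=f(x)\one_W(x-v)$,
and let $\Phi_j$ and $\Theta_j$ be their integrals over $x_{J_j}$. We
claim that every admissible disc $\psi$ of level $j$ satisfies
\begin{equation}\label{eq:claim}
 \Phi_j(\psi(0))\leq2D^j\,\Theta_j(\psi(t_j)).
\end{equation}

Let $j=0$. We may assume that $x=\psi(0)$ lies in $U_k$. The disc
$\psi$ avoids $q_0$ and $q_0^\sharp,\dots,q_{k-1}^\sharp$, and its
components outside $J_k$ are $b+\zeta v'/t_0$. The absolute values of
their derivatives add up to at most $\sqrt n\,\sigma/2$.
Lemmas~\ref{le:stable} and~\ref{le:speed} therefore give
\begin{equation*}
 f(x)\leq2f(\psi(t_0)),\qquad|\psi(t_0)-x|\leq3^KM_0\sigma t_0=\sigma.
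\end{equation*}
The point $\psi(t_0)-v$ agrees with $x$ outside $J_k$, hence outside
$J$, and lies within distance $2\sigma$ of $x$. As
$x\in W(\iota,M\sigma)$ by Lemma~\ref{le:cover}, this point belongs to
$W$. This proves \eqref{eq:claim} for $j=0$.

Let $j\geq1$, and let $u_l$ be the functions that Lemma~\ref{le:lift}
attaches to $\psi$. For all but finitely many $y\in\R$, the induction
hypothesis applies to one of the lifts through $(y,\psi(0))$, so that
\begin{equation*}
 \Phi_{j-1}(y,\psi(0))\leq2D^{j-1}\sum_l
 \Theta_{j-1}\bigl(y+u_l(t_{j-1}),\,\psi(t_j)\bigr).
\end{equation*}
The sum has at most $D$ terms, and the real numbers $u_l(t_{j-1})$ do
not depend on $y$. Integrating over $y$ proves \eqref{eq:claim}.

For $j=k$ and $\psi=\psi_*$, the claim reads
$\Phi_k(b)\leq2D^k\Theta_k(b+v')$. After a translation of the variables
of integration by $v_{J_k}$, this is the assertion of the lemma.
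\end{proofof}

\section{Applications and limitations}\label{se:appl}

\subsection{The nonsymmetric eigenvalue problem}

Let $A$ be an $N\times N$ matrix, $N\geq2$, with eigenvalues
$\lambda_1,\dots,\lambda_N$, and let
$\gap(A)=\min_{j\neq k}|\lambda_j-\lambda_k|$. For a real matrix
perturbed by independent real noise of bounded density, Banks,
Garza-Vargas, Kulkarni and Srivastava~\cite[Theorem~1.6]{BGKS} bounded
the probability that $\gap(A)\leq\eps$ by a multiple of $\eps^{1/3}$.
Jain, Sah and Sawhney~\cite[Proposition~4.3]{JSS} obtained
$\eps\log(1/\eps)$ for identically distributed sub-Gaussian noise. Both
bounds require control of $\|A\|$. We obtain the optimal power of
$\eps$ with no such control, although with a far larger power of $N$.

For an eigenpair $(\lambda,v)$, let $A_{\lambda,v}$ be the compression
of $A-\lambda I$ to $v^\perp$. Let $h(A)$ be the maximum of the squared
Frobenius norm $\|A_{\lambda,v}^{-1}\|_F^2$ over all eigenpairs. Then
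$\|A\|_F^2\,h(A)$ bounds the square of the eigenpair condition number
of~\cite{ABBCS}.

\begin{theorem}\label{thm:eigen}
There is an absolute constant $C$ such that the following holds for all
$N\geq2$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $A$ is real and its entries form a $\phi$-diffuse vector
of order $3$, then
\begin{equation*}
 \Prob\{\gap(A)\leq\eps\}\leq N^C(\phi\eps)^2.
\end{equation*}
\item[(b)] If $A$ is complex and the real and imaginary parts of its
entries form a $\phi$-diffuse vector of order $5$, then
\begin{equation*}
 \Prob\{\gap(A)\leq\eps\}\leq N^C(\phi\eps)^4
 \qquad\text{and}\qquad\Expect h(A)\leq N^C\phi^2.
\end{equation*}
\end{enumerate}
\end{theorem}

The powers of $\eps$ are attained already by $2\times2$ Gaussian
matrices.

\begin{proof}
By Corollary~\ref{co:boost}(a) and \eqref{eq:gauss}, it suffices to
show that the costs have degree $N^{O(1)}$, and to treat isotropic
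Gaussian matrices with arbitrary mean. By scaling, we may give their
entries variance one.

{\em Degrees.} The product of
$(\lambda_j-\lambda_k)(\bar\lambda_{j'}-\bar\lambda_{k'})-\eps^2$ over
all $j\neq k$ and $j'\neq k'$ is symmetric in the $\lambda_j$ and,
separately, in the $\bar\lambda_j$. It is a real polynomial of degree
at most $2N^4$ in the real coordinates of $A$. It vanishes where
$\gap(A)=\eps$, and not at $A=0$. This deals with
$\one\{\gap\leq\eps\}$.

The function $h$ is positive and continuous where the discriminant of
the characteristic polynomial $\chi$ is nonzero. For a simple
eigenvalue $\lambda$, let $S$ be the adjugate of $\lambda I-A$, and put
$\tau=\tr SS^*$ and $H=(A-\lambda I)^*(\tau I-SS^*)(A-\lambda I)$. The
nonzero eigenvalues of $H/\tau$ are the squared singular values of
$A_{\lambda,v}$. Hence $\|A_{\lambda,v}^{-1}\|_F^2=P_1/P_2$, where
$P_1$ is the sum of the principal minors of $H$ of order $N-2$, and
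$P_2=\tau^{N-2}|\chi'(\lambda)|^2$. Regard $P_1$ and $P_2$ as
polynomials in $A,\bar A,\lambda,\bar\lambda$. Then
$\prod_{j,k}(yP_2-P_1)(A,\bar A,\lambda_j,\bar\lambda_k)$ is a
polynomial in $A,\bar A,y$ of degree $N^{O(1)}$ that vanishes at
$y=h(A)$. Its leading coefficient in $y$ is nonzero at any $A$ with
simple spectrum for which no two right eigenvectors, and no two left
eigenvectors, are orthogonal. Its real or imaginary part thus serves as
$P$ in \eqref{eq:cost}.

{\em Real Gaussians.} Consider the measure on pairs $(A,V)$ obtained by
drawing $A$ and counting its real invariant planes $V$. Its total mass
is at most $N^2$. In an orthonormal basis adapted to $V$, write
\begin{equation*}
 A=\begin{pmatrix}B&B_1\\0&A'\end{pmatrix},\qquad
 B=\begin{pmatrix}t+u&v+w\\v-w&t-u\end{pmatrix}.
\end{equation*}
The eigenvalues of $B$ are $t\pm\sqrt{u^2+v^2-w^2}$. Up to a constant,
the Jacobian of this incomplete Schur decomposition is the absolute
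determinant of the map $Y\mapsto A'Y-YB$ (see~\cite{Edelman}). This
determinant has degree at most $2N$ in $B$.

Condition on $V,B_1,A'$ and on any two of $t,u,v,w$. After a
translation and a fixed rescaling, the other two have density
$|\eta|/\|\eta\|_1$, where $\eta(z)=p(z)\exp(-|z|^2/2)$ and
$\deg p\leq2N$. Such an $\eta$ is a combination of $O(N^2)$ orthonormal
Hermite functions, each bounded by one~\cite{Indritz}. Therefore
\begin{equation*}
 \|\eta\|_\infty^2\leq O(N^2)\|\eta\|_2^2
 \leq O(N^2)\|\eta\|_\infty\|\eta\|_1,
\end{equation*}
and the conditional density is $O(N^2)$.

The spectrum is almost surely simple. Suppose that two eigenvalues are
within distance $\eps$. If both are real, or if one is nonreal with
imaginary part at most $\eps$ in absolute value, then some $V$ has
$|u^2+v^2-w^2|\leq\eps^2$. Given $t$ and $w$, this confines $(u,v)$ to
a set of area at most $2\pi\eps^2$. Otherwise we may take both in the
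open upper half-plane. Then, for some $V$, the eigenvalue of $B$ with
real part $t$ and imaginary part $y=\sqrt{w^2-u^2-v^2}>0$ is within
$\eps$ of an eigenvalue of $A'$. Given $u$ and $v$, the number $|w|$ is
a $1$-Lipschitz function of $y$, so $(t,w)$ is confined to a set of
area at most $8N\eps^2$. Altogether,
$\Prob\{\gap(A)\leq\eps\}=O(N^5\eps^2)$.

{\em Complex Gaussians.} We count eigenlines instead. The diagonal
blocks are now $\lambda$ and $A'$, and the Jacobian is
$|\det(\lambda I-A')|^2$. After a translation, the conditional density
of $\lambda$ is $|p(\lambda)|^2\exp(-|\lambda|^2)/(\pi\|p\|^2)$. Here
the roots of $p=\sum_kp_k\lambda^k$ are the translated eigenvalues of
$A'$, and $\|p\|^2=\sum_kk!\,|p_k|^2$. If $p=(\lambda-z)\tilde p$, then
\begin{equation*}
 |\tilde p(\lambda)|^2\exp(-|\lambda|^2)\leq\|\tilde p\|^2
 \leq\|\tilde p\|^2+\|\tilde p'-\bar z\tilde p\|^2=\|p\|^2.
\end{equation*}
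So the density is at most $|\lambda-z|^2/\pi$ for every root $z$, and
$\Prob\{\gap(A)\leq\eps\}\leq N^2\eps^4$. Finally,
\cite[Theorem~2.14]{ABBCS} states that, for complex Gaussian entries of
variance one and arbitrary means, the average of
$\|A_{\lambda,v}^{-1}\|_F^2$ over the $N$ eigenpairs has expectation at
most $N$. Hence $\Expect h(A)\leq N^2$.
\end{proof}

\subsection{The role of the hypotheses}

Three examples mark the limits of the results.

{\em The degree must enter.} Let $T$ be the set of $x\in[0,1]^n$ such
that every $2^nx_i$ has fractional part less than $1/2$, and let
$f=2^n\one_T$. Uniform noise on a cube of side $2^{-n}$ shows that
$\Scal_f(\sigma)\leq\max\{1,\sqrt n/\sigma\}$. Yet a uniform point $X$
of $T$ has independent coordinates of density at most $2$, and
$\Expect f(X)=2^n$. So Corollary~\ref{co:equiv} fails for costs of
exponential degree.

{\em Conditioning on earlier coordinates is not enough.} Let
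$Y_1,\dots,Y_n$ be independent and uniform on $[-1/2,1/2]$, and put
$X_1=Y_1$ and $X_i=Y_i-2Y_{i-1}$. Each $X_i$ has conditional density at
most one given its predecessors, but $\sum_i2^{-i}X_i=2^{-n}Y_n$. The
cost $f=2^n\one\{|\sum_i2^{-i}x_i|\leq2^{-n}\}$ has degree two, and
perturbing $x_1$ alone gives $\Scal_f(\sigma)\leq2/\sigma$. Again
$\Expect f(X)=2^n$.

{\em The order $K$ cannot be less than $\gamma$.} Let $K<\gamma\leq n$
and $0<\eps<1$. The cost $f=\eps^{-\gamma}\one_{[0,\eps]^n}$ has degree
at most $2n$ and satisfies
$\Scal_f(\sigma)\leq(\sqrt n/\sigma)^\gamma$. Let $X$ be uniform on
$[0,\eps]^n$ with probability $\eps^K$, and uniform on $[0,1]^n$
otherwise. Then $X$ is $2$-diffuse of order $K$, while
$\Expect f(X)\geq\eps^{K-\gamma}$ is unbounded as $\eps\to0$.

We do not know whether $c_K$ can be taken independent of $K$. If it
can, then for independent coordinates a smoothed bound at a single,
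polynomially small scale would suffice.

\end{document}
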